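# ON THE VALIDITY OF THE CHI-SQUARE TEST FOR ORIGIN-DESTINATION MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiess proposed a likelihood ratio test for the consistency of a Poisson-sampled trip matrix with known volumes, and asked under which conditions its chi-square approximation holds. We answer this question, up to logarithmic factors, for known marginal totals, when the number $m$ of zones tends to infinity and each total is at least a fixed multiple of $\log m$. The answer is arithmetic. Validity for all true matrices depends on the number of disjoint groups of zones whose productions nearly balance their attractions. For square tables with equal totals, the worst-case probability of a false rejection tends to one, however large the totals are. For random totals of order $V$, validity begins only at $V=\exp(m^{1/2+o(1)})$. Distinguishing valid from invalid cases is NP-hard. Finally, we give a modified statistic whose chi-square test keeps its level as the number of independent counts tends to infinity, uniformly over all networks, matrices and sample sizes. Its limiting level is exact when no single trip is too influential.

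## RÉSUMÉ

Nous déterminons, à des facteurs logarithmiques près, quand le test du chi-deux de Spiess est asymptotiquement valide pour toute matrice ayant des marges données, celles-ci dépassant un multiple fixe du logarithme du nombre de zones. La condition est de nature arithmétique. Nous construisons aussi un test modifié dont le niveau est garanti sur tout réseau lorsque le nombre de comptages indépendants tend vers l'infini.

## 1. Introduction

In the model of Spiess [19], the sample $t_i$, $i\in I$, consists of independent Poisson variables with unknown means $T_i\ge 0$. The hypothesis to be tested is

$$H_0:\quad \sum_{i\in I}n_{ia}T_i=V_a,\qquad a=1,\dots,d,\tag{1}$$

where the constraints are feasible and linearly independent. Let $Y$ be twice the logarithm of the likelihood ratio. The test rejects when $Y$ exceeds $q_\alpha$, the upper $\alpha$-quantile of $\chi^2_d$. On the basis of simulations, Spiess suggested that volumes above about 10 make the approximation reliable, and he left the determination of the precise conditions open.

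Such a rule is useful because it involves only the known volumes. It must therefore hold for every unknown matrix that satisfies (1). The quantities to be studied are the size and the correct critical value,

$$\pi_\alpha=\sup_{T\in H_0}P_T(Y>q_\alpha),\qquad c_\alpha=\inf\Big\{c:\sup_{T\in H_0}P_T(Y>c)\le\alpha\Big\}.$$

Several authors have treated tests with many degrees of freedom. Haberman [7] considered sparse log-linear models, and Portnoy [16] exponential families. The statistic $Y$ is a Poisson version of Owen's empirical likelihood ratio [14], which Peng and Schick [15] applied to hypotheses with many constraints. For a sample of size $n$, limit theorems are known for $d=o(n^{1/3})$ [8], for $d$ approaching $n^{1/2}$ [3], and most recently for $d=o((n/\log n)^{2/3})$ [18]. These theorems impose regularity on the unknown distribution, so they do not determine $\pi_\alpha$. The bounds of Agrawal [1] and of Guo and Richardson [6] need no regularity, but they concern a completely specified multinomial law and, for large samples, double the degrees of freedom.

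Our first result concerns known productions $O_p$, $p\in P$, and attractions $D_q$, $q\in Q$. We count origins and destinations as distinct zones, so there are $m=|P|+|Q|=d+1$ zones. The *imbalance* of a group $U$ of zones is

$$\beta(U)=\sum_{p\in U\cap P}O_p-\sum_{q\in U\cap Q}D_q.$$

Let $N(w)$ be the largest number of disjoint nonempty groups with $|\beta(U)|\le w$, and define the *balance index*

$$\Delta=\sup_{w\ge1}N(w)/w,\qquad 1\le\Delta\le m.$$

Write $\ell=\log m$. We show that if all totals are at least $K\ell$, for an absolute constant $K$, then for fixed $0<\alpha\le1/2$ and $m\to\infty$,

$$c\,\Delta/\ell-o(\sqrt d)\ \le\ c_\alpha-q_\alpha\ \le\ C\Delta\ell^3+o(\sqrt d).\tag{2}$$

Thus validity is decided by comparing $\Delta$ with $\sqrt d$, except within a logarithmic window.

Our second result is a remedy. We confine the dual variables to a shrinking range, average the statistic over random weightings of the trips, and subtract $d$. As $d\to\infty$, the resulting test has size at most $\alpha+o(1)$, with no condition on the network or the volumes.

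Section 2 collects notation and tools. Section 3 gives a lower bound for $Y$. Section 4 proves (2), and Section 5 derives its consequences for rules based on volumes. Section 6 treats the modified test, and Section 7 concludes.

## 2. The Dual Form of the Statistic

Throughout, $c$ and $C$ are positive absolute constants. Limits are taken along arbitrary sequences of problems with $d\to\infty$, which makes the conclusions uniform.

By Lagrangean duality [19], $Z=Y/2$ is given by

$$Z=\max_L\Big\{\sum_i t_i\log(1+u_i)-\sum_aL_aV_a\Big\},\qquad u_i=\sum_an_{ia}L_a\ge-1.\tag{3}$$

Put $\varepsilon_i=t_i-T_i$ and $\psi(u)=u-\log(1+u)$. Under $H_0$ the objective in (3) equals $\sum\varepsilon_iu_i-\sum t_i\psi(u_i)$.

Let $n_i=(n_{ia})_a$ and $H=\sum T_in_in_i'$. If $H$ is nonsingular, the *standardized vectors* are $x_i=H^{-1/2}n_i$, and $u_i=x_i\cdot z$ with $z=H^{1/2}L$.

More generally, let $x_i\in\mathbb R^r$, $i\in I$, be any vectors such that

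$$\Omega=\sum T_ix_ix_i'\preceq \mathrm{Id},\qquad h=\max_i h_i\le1,\quad\text{where } h_i=|x_i|^2.$$

The leverage $h_i$ measures the influence of one trip. We write

$$G_{ij}=x_i\cdot x_j,\qquad \kappa=\sum T_ih_i^2,\qquad\kappa_3=\sum_{i,j}T_iT_jG_{ij}^3,$$

$$S=\sum\varepsilon_ix_i,\qquad y_i=x_i\cdot S,\qquad M=\sum\varepsilon_ix_ix_i'.$$

From $\Omega\preceq\mathrm{Id}$ we obtain

$$\sum_jT_jG_{ij}^2\le h_i,\qquad \Big|\sum T_ia_ix_i\Big|^2\le\sum T_ia_i^2.\tag{4}$$

Since $|G_{ij}|\le(h_i+h_j)/2$, it follows that $|\kappa_3|\le\kappa$. The cumulant of $y_i$ of order $b\ge2$ is $\sum_jT_jG_{ij}^b$, so $E|y_i|^b\le C_bh_i^{b/2}$. For integers $b\ge1$ we also have

$$\sum_jT_j\Big(\sum_iT_ia_iG_{ij}^b\Big)^2\le h^{b-1}\sum_iT_ia_i^2h_i^{b-1}.\tag{5}$$

For $b=1$ this follows from $\Omega\preceq\mathrm{Id}$ and (4). For $b\ge2$, use (4) to bound the square by $h\sum_iT_ia_i^2G_{ij}^{2b-2}$, and then sum over $j$.

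Let $\nabla_jF(t)=F(t+e_j)-F(t)$. We use four standard facts about Poisson variables [10]:

- Mecke's formula, $E\,t_jF(t)=T_j\,EF(t+e_j)$, and its version for marked points.
- The Poincaré inequality, $\operatorname{Var}F\le E\sum T_j(\nabla_jF)^2$.
- The consequence $E|F|^2\ge\frac12\sum_{i,j}T_iT_j|E\nabla_i\nabla_jF|^2$ of the chaos expansion.
- The Skorokhod bound: $\Theta=\sum_i\{t_iF_i(t-e_i)-T_iF_i(t)\}$ has mean zero, and

$$E|\Theta|^2\le E\sum_iT_i|F_i|^2+E\sum_{i,j}T_iT_j|\nabla_jF_i|^2.\tag{6}$$

We may regard $\varepsilon_i$ as the value at time 1 of a compensated Poisson process. Then $S$, $y_i$ and $M$ are martingales on $[0,1]$. For $0<\lambda\le1/(2h)$,

$$P\Big(\sup_{s\le1}\max\big(\|M\|,\max_i|y_i|\big)\ge\eta\Big)\le2(r+|I|)\,e^{2\lambda^2h-\lambda\eta}.\tag{7}$$

Indeed, $\log Ee^{v\varepsilon_i}\le2T_iv^2$ for $|v|\le1/2$. For independent symmetric matrices, $E\operatorname{tr}\exp\sum A_i\le\operatorname{tr}\exp\sum\log Ee^{A_i}$ [20]. Doob's inequality now gives (7). The argument applies to any independent martingales with the same cumulant bound. For $\eta\le1$, the choice $\lambda=\eta/(4h)$ gives the exponent $-\eta^2/(8h)$.

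**Proposition 1:** Suppose that $\operatorname{tr}\Omega\le d$, $\kappa=o(d)$ and $\operatorname{tr}(\Omega^2)/d\to v$. Then $(|S|^2-\operatorname{tr}\Omega)/\sqrt{2d}$ converges in law to a centred normal variable of variance $v$.

**Proof:** The martingale $|S|^2-s\operatorname{tr}\Omega$ has jumps $2y_j+h_j$ at rates $T_j$. Its predictable variation is

$$\int_0^1\Big(4S'\Omega S+4\sum T_jh_jy_j+\kappa\Big)ds.$$

At time $s$, the form $S'\Omega S$ has mean $s\operatorname{tr}\Omega^2$ and variance at most $2d+\kappa$. The sum $\sum T_jh_jy_j$ has mean zero and variance at most $\kappa$. The predictable variation is therefore $2\operatorname{tr}\Omega^2+o_P(d)$. Since $E\sum T_j(2y_j+h_j)^4\le C\kappa=o(d^2)$, the martingale central limit theorem applies. ■

## 3. A Lower Bound for the Statistic

We first estimate the polynomials that occur in the expansion of (3).

**Proposition 2:** The variables $\sum\varepsilon_iy_i^2$, $\sum t_iy_i^3$ and $\sum t_iy_i^4$ have means and variances of order $O(\kappa)$. If $\Omega=\mathrm{Id}$, their means are respectively

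$$\kappa,\qquad3\kappa+\kappa_3+O(h\kappa),\qquad3\kappa+O(h\kappa).$$

Moreover, $E|MS|^2\le C\kappa$ and $E|\sum\varepsilon_iy_i^2x_i|^2\le Ch\kappa$.

**Proof:** Apply (6) to $F_i=v_i(y_i+h_i)^b$, where $1\le b\le4$ and $v_i$ is a fixed scalar or vector. This gives

$$\sum t_iv_iy_i^b=\sum T_iv_i(y_i+h_i)^b+\Theta,\qquad E\Theta=0,\qquad E|\Theta|^2\le C\sum T_i|v_i|^2h_i^b.$$

The Poincaré inequality, the binomial expansion of $(y_i+G_{ij})^b$, and (5) give

$$\operatorname{Var}\sum T_ia_iy_i^b\le C\sum T_ia_i^2h_i^{b-1}.$$

The scalar assertions follow by taking $v_i=1$ and inserting the cumulants of $y_i$. The vector assertions follow by taking $v_i=x_i$ and $b=1,2$, and using (4). ■

The quantity $\kappa/2-\kappa_3/3$ in the next proof is the Bartlett term of empirical likelihood, found in fixed dimension by DiCiccio, Hall and Romano [4]. We need it when the leverages are only logarithmically small.

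**Proposition 3:** There is an absolute constant $h_0>0$ with the following property. Suppose that $H_0$ holds, $H$ is nonsingular, $|I|\le(d+1)^2$, and the standardized vectors satisfy $h\le h_0/\log(d+1)$. Then

$$Y\ge|S|^2+\kappa/10-O_P(1).$$

**Proof:** We evaluate $\Phi(z)=S\cdot z-\sum t_i\psi(x_i\cdot z)$ at $z=S+\xi$, where

$$\xi=\sum_i(T_iy_i^2-\varepsilon_iy_i)x_i.$$

Let $\eta\le1/4$ be a small constant, chosen at the end of the proof, and take $h_0$ small in terms of $\eta$.

*Feasibility.* Put $\gamma=\max|y_i|+\|M\|+h$. We have

$$\nabla_j\xi=\sum_iT_i(2y_iG_{ij}+G_{ij}^2)x_i-Mx_j-(y_j+h_j)x_j.$$

By (4) and (5), for every vector $v$,

$$|\nabla_j\xi|\le C\gamma\sqrt{h_j},\qquad\sum_jT_j(v\cdot\nabla_j\xi)^2\le C\gamma^2|v|^2.\tag{8}$$

As a process in $s$, $\xi$ is a martingale, because its drift is

$$\sum_jT_j\Big(\sum_iT_iG_{ij}^2x_i-h_jx_j\Big)=0.$$

While $\gamma\le1$, the jumps and the predictable variation of $x_i\cdot\xi$ are at most $Ch$. Bernstein's inequality for martingales bounds the probability that the stopped process exceeds $\eta$ in absolute value by $2e^{-c\eta^2/h}$. Together with (7), this shows that, with probability tending to one, $\|M\|$ and all the numbers $|y_i|$, $|x_i\cdot\xi|$ are at most $\eta$. On this event $S+\xi$ is feasible in (3).

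*The length of $\xi$.* Proposition 2 and (4) give $E|\xi|^2\le C\kappa$. The second differences of $\xi$ are constant:

$$\nabla_j\nabla_k\xi=2\sum_iT_iG_{ij}G_{ik}x_i-(x_j+x_k)G_{jk}.$$

Using $\sum_kT_kG_{ik}G_{kj}=G_{ij}$, we obtain

$$E|\xi|^2\ge\tfrac12(4\kappa_3-8\kappa_3+2\kappa+2\kappa_3)=\kappa-\kappa_3.$$

For $F=(\kappa+|\xi|^2)^{1/2}$, Taylor's formula gives

$$|\nabla_jF|\le|\xi\cdot\nabla_j\xi|/F+|\nabla_j\xi|^2/(2\sqrt\kappa).$$

By (8) and (7), $\operatorname{Var}F\le CE(\gamma^2+\gamma^4)\le C$. Hence $|\xi|^2=E|\xi|^2+O_P(\sqrt\kappa+1)$.

*Expansion.* On the event above,

$$\Phi(S)=\tfrac12|S|^2-\tfrac12\sum\varepsilon_iy_i^2+\tfrac13\sum t_iy_i^3-\big(\tfrac14+O(\eta)\big)\sum t_iy_i^4,\tag{9}$$

and the gradient is

$$\Phi'(S)=-MS+\sum\frac{t_iy_i^2}{1+y_i}\,x_i.\tag{10}$$

Since $\sum t_ix_ix_i'\preceq2\,\mathrm{Id}$,

$$|\Phi'(S)-\xi|\le\Big|\sum\varepsilon_iy_i^2x_i\Big|+C\eta\Big(\sum t_iy_i^4\Big)^{1/2}.$$

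Also,

$$Z\ge\Phi(S+\xi)\ge\Phi(S)+\Phi'(S)\cdot\xi-(\tfrac12+C\eta)|\xi|^2.$$

By Proposition 2, the leading terms in the resulting bound for $Z-\frac12|S|^2$ sum to

$$-\frac\kappa2+\frac{3\kappa+\kappa_3}3-\frac{3\kappa}4+\frac{\kappa-\kappa_3}2=\frac\kappa4-\frac{\kappa_3}6\ge\frac\kappa{12}.$$

The error is at most $C\eta\kappa+o_P(\kappa)+O_P(\sqrt\kappa+1)$. A sufficiently small $\eta$ gives the assertion. ■

To bound $\kappa$ from below, suppose that a $b$-dimensional space of multipliers has $u_i=0$ for all $i\notin I_1$ with $T_i>0$. Let $\Pi$ be the orthogonal projection on the corresponding space of vectors $z$. Then $b=\sum T_i|\Pi x_i|^2\le\sum_{I_1}T_ih_i$. By the Cauchy–Schwarz inequality,

$$\kappa\ge b^2\Big/\sum_{i\in I_1}T_i.\tag{11}$$

## 4. The Test with Given Marginal Totals

Now let $I=P\times Q$. The variables in (3) can be written as

$$1+u_{pq}=a_p+b_q=1+\phi_p-\phi_q,\qquad \phi_p=a_p-\tfrac12,\quad \phi_q=\tfrac12-b_q.$$

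After shifting $a$ and $b$ in opposite directions, we may take $a,b\ge0$. If $a_p>0$ at an optimum, then $\sum_qt_{pq}/(a_p+b_q)=O_p$, and similarly for $b_q$. Therefore

$$0\le a_p\le\sum_qt_{pq}/O_p,\qquad0\le b_q\le\sum_pt_{pq}/D_q.\tag{12}$$

We regard $T$ as a system of conductances between zones, with energy and effective resistance

$$\mathcal E(\phi)=\sum T_{pq}(\phi_p-\phi_q)^2,\qquad R(v,v')=\max\{(\phi_v-\phi_{v'})^2:\mathcal E(\phi)\le1\}.$$

The leverage of the pair $(p,q)$ is $R(p,q)$. Let $\operatorname{cut}(U)$ be the sum of $T_{pq}$ over the pairs with exactly one end in $U$. Under $H_0$,

$$|\beta(U)|\le\operatorname{cut}(U).$$

This inequality lets the known totals control the unknown resistances. The extraction of small cuts from electrical potentials is a familiar device; see [2].

**Proposition 4:** Let $T>0$ have the given totals, let $m\ge3$, and let $0<\rho\le1$. There are at most $96\Delta\ell/\rho$ zones, called centres, such that every zone is within resistance $\rho$ of a centre.

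**Proof:** Take a maximal set $v_1,\dots,v_\nu$ of zones with mutual resistances at least $\rho$. We may suppose that $\nu\ge2$. Let $g_a$ be the potential of least energy that equals 1 at $v_a$ and 0 at the other centres. Then $g_a\ge0$ and $\sum_ag_a=1$.

Eliminating the other zones gives a network on the centres, with conductances $c_{ab}\ge0$ and unchanged resistances. In that network $\mathcal E(g_a)=\sum_{b\ne a}c_{ab}$. Foster's identity states that $\sum_{a<b}c_{ab}R(v_a,v_b)=\nu-1$; see [12] for these facts. Hence $\sum_a\mathcal E(g_a)\le2\nu/\rho$.

The functions $f_a=(2g_a-1)_+$ have disjoint supports, and at least $\nu/2$ of them have energy at most $16/\rho$. Fix one of these. Let $1=s_0>\dots>s_r=0$ be its values, and put $U_j=\{f_a>s_j\}$ for $1\le j\le r$. Then

$$\mathcal E(f_a)\ge\sum_j\operatorname{cut}(U_j)(s_{j-1}-s_j)^2\ge\Big(\sum_j1/\operatorname{cut}(U_j)\Big)^{-1}.$$

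Thus $\sum_j\min(1,1/\operatorname{cut}(U_j))\ge\rho/16$.

Now fix $w\ge1$ and retain, in each of these chains of sets, those whose cut is at most $w$. The smallest retained sets and the successive differences are disjoint nonempty groups with $|\beta|\le2w$. The total number retained is therefore at most $N(2w)\le\min(2w\Delta,m)$. Since $\min(1,1/x)=\int_1^\infty1_{\{x\le w\}}w^{-2}dw$, we conclude that

$$\frac{\nu\rho}{32}\le\int_1^\infty\frac{\min(2w\Delta,m)}{w^2}\,dw\le2\Delta\ell+1\le3\Delta\ell.\qquad■$$

We can now prove the first main result.

**Proposition 5:** There is an absolute constant $K$ with the following property. Suppose that $m\to\infty$, all totals are at least $K\ell$, and $0<\alpha\le1/2$ is fixed. Then (2) holds. Furthermore:

a) If $\Delta\ell^3/\sqrt d\to0$, then
$$\sup_{T\in H_0}\sup_x|P_T(Y\le x)-P(\chi^2_d\le x)|\to0.$$

b) If $\Delta/(\ell\sqrt d)\to\infty$, then $\pi_\alpha\to1$.

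**Proof:** We may assume $h_0\le1/100$. Take $K=36/h_0$.

*Upper bound.* Probabilities depend continuously on $T$, so it suffices to consider $T>0$. Apply Proposition 4 with $\rho=h_0/(16\ell)$. Define a positive definite $m\times m$ matrix $\tilde H$ by

$$\phi'\tilde H\phi=\mathcal E(\phi)+\rho^{-1}\sum_{a\le\nu}\phi_{v_a}^2.$$

Set $x_{pq}=\tilde H^{-1/2}(e_p-e_q)$ and $z=\tilde H^{1/2}\phi$. If $\phi'\tilde H\phi\le1$, then $|\phi_v|\le2\sqrt\rho$ for every zone. Hence $h\le h_0/\ell$. The matrix $\Omega$ has rank $d$, and $\mathrm{Id}-\Omega$ is positive semidefinite of rank $\nu\le C\Delta\ell^2$.

To estimate $\kappa$, fix $0<\sigma\le1$ and take centres at scale $\sigma/16$. Let $\Pi$ project on the span of their vectors $\tilde H^{-1/2}e_v$. Every $x_i$ is within distance $\sqrt\sigma/2$ of this span. Consequently,

$$\sum_{h_i>\sigma}T_ih_i\le\tfrac43\sum_iT_i|\Pi x_i|^2\le\min(2m,\,C\Delta\ell/\sigma).$$

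Integration over $\sigma$ gives $\kappa\le C\Delta\ell^2$.

By (7) and the Poisson tail bound, the following hold with probability tending to one: $\|M\|\le1/2$, $\max|y_i|\le1/2$, and no sampled total exceeds twice its mean. By (12), the optimizer $\hat z$ of (3) then has $|\phi_v|\le3/2$ and $u_i\le3$. Put

$$\Phi(z)=S\cdot z-\sum t_i\psi(x_i\cdot z)-\tfrac12z'(\mathrm{Id}-\Omega)z.$$

The point $S$ is feasible, and the last term at $\hat z$ has absolute value at most $9\nu/(8\rho)$. Therefore

$$\Phi(S)\le Z\le\Phi(\hat z)+C\Delta\ell^3.$$

On the segment from $S$ to $\hat z$, the Hessian of $-\Phi$ is at least $(\mathrm{Id}+M)/16\succeq\mathrm{Id}/32$. Thus

$$\Phi(\hat z)\le\Phi(S)+16|\Phi'(S)|^2.$$

Formulas (9) and (10) also hold for this $\Phi$. Proposition 2 now gives

$$\big|Y-|S|^2\big|\le C\Delta\ell^3+O_P(\Delta\ell^2).$$

Since $m-\nu\le\operatorname{tr}\Omega^2\le\operatorname{tr}\Omega\le d$ and $\kappa\le hd$, Proposition 1 yields a) and the upper bound in (2).

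*Lower bound.* Choose $w\ge1$ with $N(w)/w\ge\Delta/2$, and put $b=N(w)$ and $W=\max(w,K\ell)$. Take $b$ disjoint groups with $|\beta|\le w$. The remaining zones, if any, form one more group, for which $|\beta|\le bw$.

For each group $U$, let $O(U)$ and $D(U)$ be its total production and attraction, and put

$$F_U=\big(\min(O(U),D(U))-W\big)_+.$$

If $F_U>0$, place $F_UO_pD_q/(O(U)D(U))$ trips on each pair inside $U$. Let $O'_p$ and $D'_q$ be the totals left over, and let $F'$ be their common sum. Add $O'_pD'_q/F'$ trips to every pair. The resulting matrix $T$ is positive and satisfies $H_0$. Moreover,

$$K\ell\le F'\le\sum_U(W+|\beta(U)|)\le4bW.$$

We next bound its leverages. A product matrix with totals $o_p,d_q$ and sum $F$ has energy

$$\sum o_p(\phi_p-\bar\phi_o)^2+\sum d_q(\phi_q-\bar\phi_d)^2+F(\bar\phi_o-\bar\phi_d)^2,\tag{13}$$

where the bars denote weighted means. Suppose that $\mathcal E(\phi)\le1$. Let $\mu$ and $\mu'$ be the means of $\phi$ with weights $O'$ and $D'$, and consider an origin $p\in U$.

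- If $O'_p\ge O_p/2$, then $|\phi_p-\mu|\le\sqrt{2/O_p}$.
- Otherwise, (13) for the matrix inside $U$ puts $\phi_p$ within $\sqrt{2/O_p}$ of the $O$-weighted mean on $U$. Since $O'(U)\ge W$ and $O'$ is proportional to $O$ on $U$, that mean is within $W^{-1/2}$ of $\mu$.

The same argument applies to destinations, and $|\mu-\mu'|\le F'^{-1/2}$. Thus $|\phi_p-\phi_q|\le6/\sqrt{K\ell}$ for every pair, which means that $h\le h_0/\ell$.

Potentials that are constant on each group have $u_{pq}=0$ inside the groups. By (11),

$$\kappa\ge\frac{(b-1)^2}{4bW}\ge c\Delta/\ell-1.$$

Propositions 1 and 3 give b) and the lower bound in (2). ■

## 5. Consequences for Rules Based on Volumes

We keep $0<\alpha\le1/2$ fixed. The first consequence is that large volumes alone do not suffice.

**Proposition 6:** Let $k\to\infty$.

a) For a $k\times k$ table with all totals equal to any $V\ge K\ell$, we have $\pi_\alpha\to1$.

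b) For a $k\times(k+1)$ table with $O_p=(k+1)v$, $D_q=kv$ and $v\ge1$, we have $\pi_\alpha\to1$ if $v=o(\sqrt k/\ell)$, and $\pi_\alpha\to\alpha$ if $v/(\sqrt k\,\ell^3)\to\infty$.

c) For a chain of $k$ links with all volumes equal to any $V\ge Kk\log(k+1)$, we have $\pi_\alpha\to1$.

**Proof:** In a), pairing origins with destinations gives $\Delta\ge k$.

In b), every proper nonempty group has an imbalance that is a nonzero multiple of $v$, and $N(v)\ge k$. Hence $k/v\le\Delta\le\max(1,m/v)$. Both assertions follow from Proposition 5.

In c), number the nodes $0,\dots,k$ and put $W=K\log(k+1)$. Set $T_{0j}=T_{jk}=W$ for $0<j<k$, set $T_{0k}=V-(k-1)W$, and set all other entries to zero. Every link carries $V$. Here $u_{pq}$ is again a difference of potentials, and every node is joined to node 0 with conductance at least $W$. Thus $h\le2/W$. Applying (11) to potentials with $\phi_0=\phi_k$ gives $\kappa\ge(k-1)/(2W)$. Propositions 1 and 3 complete the proof. ■

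The failure does not depend on exact equalities among the totals.

**Proposition 7:** Let $O_1,\dots,O_k,D_1,\dots,D_k$ be independent and uniform on $[V,2V]$, with $V\ge K\ell$. Add one external zone that absorbs the difference of the two sums. As $k\to\infty$, in probability over the totals,

$$\pi_\alpha\to1\ \text{ if }\ \log V=o(\sqrt k/\ell),\qquad\pi_\alpha\to\alpha\ \text{ if }\ \frac{\log V}{\sqrt k\,\ell^4}\to\infty.$$

**Proof:** The external total is at least $K\ell$ with probability tending to one, so Proposition 5 applies.

Disjoint groups that avoid the external zone have independent imbalances, with densities at most $1/V$. A union bound gives

$$P(N(m)>b)\le m^m(2m/V)^b.$$

For $V\ge4m^2$, take $b=\lceil4m\ell/\log V\rceil$. With probability tending to one, $\Delta\le N(m)\le b$. This proves the second assertion.

For the first we use the second moment method, as in random number partitioning [9]. Divide the indices into $\lfloor k/r\rfloor$ batches of size $r=\lceil2\log_2V\rceil$. In one batch, let $A$ count the nonempty subsets $J$ for which $|\sum_{j\in J}(O_j-D_j)|\le1$.

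A sum of $s$ such differences has a symmetric log-concave density and variance $sV^2/6$. Its density is therefore at most $C/(V\sqrt s)$, and it lies in $[-1,1]$ with probability at least $c/(V\sqrt s)$. In particular,

$$EA\ge c\,2^r/(V\sqrt r)\to\infty.$$

Two distinct nonempty sets $J,J'$ both qualify with probability at most $C/V^2$. This improves to $C/(V^2r)$ if $J\setminus J'$ and $J'\setminus J$ each have at least $r/8$ elements. All but a fraction $Ce^{-cr}$ of pairs have this property. Hence $EA^2\le C(EA)^2$, and $P(A>0)\ge c$.

The batches are independent, so $\Delta\ge N(1)\ge ck/\log V$ with probability tending to one. ■

Unless P = NP, no efficiently computable rule can separate the valid cases from the invalid ones.

**Proposition 8:** Fix $0<\epsilon<(1-\alpha)/2$. Given integer totals written in binary, it is NP-hard to distinguish $\pi_\alpha\le\alpha+\epsilon$ from $\pi_\alpha\ge1-\epsilon$.

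**Proof:** Take a subset sum instance with positive integers $a_1,\dots,a_r$ and target $0<b<s=\sum a_i$. Let $J$ be the larger of $(r+2)^2$ and a sufficiently large constant. Put $m=J(r+1)+1$.

For each $j\le J$, create $r$ origins with totals $m(4s)^ja_i$ and one destination with total $m(4s)^jb$. One last destination absorbs the remainder. This construction has polynomial size.

If the instance is solvable, then $\Delta\ge J\ge m^{2/3}$. Otherwise, every nonempty group that avoids the last destination has imbalance $m\sum_jc_j(4s)^j$, with integers $|c_j|\le s$ not all zero. Its absolute value exceeds $m$, so $\Delta=1$. Proposition 5 separates the two cases. ■

## 6. A Test That Is Valid on Every Network

We return to the general constraints (1). Choose any sequence $\theta=\theta_d\in(0,1/2]$ that tends to zero. For real data $X\ge0$, define

$$Z_\theta(X)=\max\Big\{\sum X_i\log(1+u_i)-\sum L_aV_a:\ |u_i|\le\theta,\ i\in I\Big\}.$$

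Give each sampled trip an independent exponential weight $\omega$ of mean 1, as in Rubin's Bayesian bootstrap [17]. Let $X_i$ be the total weight in cell $i$. The modified statistic is

$$\bar Y=2\bar Z-d,\qquad\bar Z=E[Z_\theta(X)\mid t].\tag{14}$$

Unconditionally, $Ee^{-\lambda X_i}=\exp(-T_i\lambda/(1+\lambda))$. Thus $X$ has the law at time 1 of independent Feller diffusions [5],

$$dX_i=\sqrt{2X_i}\,dB_i,\qquad X_i(0)=T_i.$$

Their generator is $\mathcal L=\sum X_i\partial_i^2$. This representation gives an exact bound for the mean of $\bar Z$.

We also need a uniform moment bound. Let $W_i$ be the sum of $f(\omega)$ over the trips in cell $i$, and put $\sigma^2=Ef(\omega)^2$. For $\lambda>0$ and either sign,

$$E\sup_{|u_i|\le\theta}\Big\{\pm\sum(W_i-EW_i)u_i^2-\lambda\sum T_iu_i^2\Big\}\le\frac{\sigma^2d}{2\lambda},\tag{15}$$

where $u$ ranges over vectors of the form $u_i=n_i\cdot L$.

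This is an offset Rademacher bound, in the spirit of [11]. To prove it, replace $EW$ by an independent copy of $W$. The result is a sum with independent random signs over a sample of intensity $2T$. The contraction inequality, which permits an arbitrary additive function of $u$ [13, Lemma 5], allows us to replace $u_i^2$ in that sum by $u_i$, because squaring is 1-Lipschitz on $[-1/2,1/2]$. Maximizing the resulting quadratic without the bounds on $u$ gives (15).

**Proposition 9:** For every fixed $0<\alpha<1$,

$$\limsup_{d\to\infty}\ \sup P_T(\bar Y>q_\alpha)\le\alpha.$$

The supremum is over all finite sets $I$, all systems (1) of rank $d$, and all $T\ge0$ satisfying them.

**Proof:** The first two steps do not use $H_0$. Under $H_0$ we have $Z_\theta(T)=0$.

*Step 1: the mean.* Add the barrier $\tau\sum_i\log(1-u_i^2/\theta^2)$ to the objective, and call the maximum $Z^\tau$. This function is nonnegative, and it is smooth by the implicit function theorem. At the optimizer, put

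$$\hat H=\sum X_in_in_i'/(1+u_i)^2,$$

and let $B\succ0$ be minus the Hessian of the barrier. Differentiation gives

$$\partial_i^2Z^\tau=\frac{n_i'(\hat H+B)^{-1}n_i}{(1+u_i)^2},\qquad\mathcal LZ^\tau=\operatorname{tr}\{\hat H(\hat H+B)^{-1}\}\le d.$$

Apply Itô's formula, localization and Fatou's lemma, and then let $\tau\downarrow0$. We obtain

$$E\bar Z\le Z_\theta(T)+d.\tag{16}$$

*Step 2: the variance.* Let $u=u(X)$ be a measurable optimizer for $Z_\theta(X)$. Comparison with $u=0$, using $\psi''\ge4/9$, gives $\sum X_iu_i^2\le\frac92Z_\theta(X)$. Apply (15) first to $W=X$ and then to $W=t$. Together with (16), this gives

$$E\sum(X_i+T_i+t_i)u_i^2\le C(d+Z_\theta(T)).\tag{17}$$

For Lipschitz $g$ we have $Eg(\omega)-g(0)=Eg'(\omega)$. Therefore

$$\nabla_j\bar Z=E\big[\log(1+u_j(X+\omega e_j))\mid t\big].\tag{18}$$

The Poincaré inequality, Jensen's inequality and Mecke's formula yield

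$$\operatorname{Var}\bar Z\le E\sum t_i\log^2(1+u_i)\le C(d+Z_\theta(T)).\tag{19}$$

Now assume $H_0$ and put $\delta=d-E\bar Z\ge0$. If $\delta\ge d^{3/4}$, Chebyshev's inequality shows that the rejection probability tends to zero. We may therefore assume $\delta<d^{3/4}$.

*Step 3: linearization.* Discard the cells with $T_i=0$ from all sums, and standardize the others on the range of $H$. Then $\sum T_ix_ix_i'=\mathrm{Id}$ in dimension at most $d$, and $u_i=x_i\cdot z$. By (17), $E|z|^2\le Cd$.

Let $J=\{i:h_i\le\sqrt\theta\}$. Form $\Omega$, $\kappa$ and $S$ using only the cells in $J$. Then

$$\kappa\le\sqrt\theta\,d,\qquad\sum_{i\notin J}T_i\le d/\sqrt\theta.$$

Let $\tilde S$, $\tilde M$ and $\tilde y_i$ be the corresponding quantities with $X$ in place of $t$, and put $\tilde y_i=0$ outside $J$. Since $\psi(u)=u^2/2+O(\theta u^2)$, completing the square gives

$$Z_\theta(X)\le\tfrac12\sum X_i\tilde y_i^2-\tfrac12\sum X_i(u_i-\tilde y_i)^2+\mathcal R,$$

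where

$$\mathcal R=\sum_{i\notin J}(X_i-T_i)u_i+z'(\mathrm{Id}-\Omega)\tilde S-z'\tilde M\tilde S+C\theta\sum X_iu_i^2.$$

Each of these four terms has expected absolute value $o(d)$.

- For the first, the bound is $2\sqrt\theta\,d$.
- For the second, use $z'(\mathrm{Id}-\Omega)z=\sum_{i\notin J}T_iu_i^2\le\theta^{3/2}d$ and $E|\tilde S|^2\le2d$.
- For the third, use $E|z|^2\le Cd$ and the cumulant expansion, with sums over $J$,
$$E|\tilde M\tilde S|^2=4\Big|\sum T_ih_ix_i\Big|^2+4\sum T_iT_j(h_iG_{ij}^2+G_{ij}^3)+24\sum T_ih_i^3\le C\kappa.$$
- For the fourth, use (17).

Mecke's formula gives $E\sum X_i\tilde y_i^2=2\operatorname{tr}\Omega^2+6\kappa$. Since $EZ_\theta(X)=d-o(d)$ and $\operatorname{tr}\Omega^2\le d$, we conclude that

$$\operatorname{tr}\Omega^2=d-o(d),\qquad E\sum X_i(u_i-\tilde y_i)^2=o(d).\tag{20}$$

*Step 4: the limit law.* Let $W_i$ count the trips in cell $i$ whose weight is below $\tau\in(0,1)$. Then $t_i\le X_i/\tau+W_i$. By (15) with $\lambda=\sqrt\tau$, (17) and Mecke's formula,

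$$E\sum W_i(u_i^2+\tilde y_i^2)\le C\sqrt\tau\,d.$$

Since $\tau$ is arbitrary, (20) implies $E\sum t_i(u_i-\tilde y_i)^2=o(d)$. By (18),

$$\nabla_j\big(\bar Z-\tfrac12|S|^2\big)=E\big[(\log(1+u_j)-\tilde y_j)(X+\omega e_j)\mid t\big]+\tfrac12h_j1_{\{j\in J\}}.$$

The argument used for (19) now gives $\operatorname{Var}(\bar Z-\frac12|S|^2)=o(d)$. Consequently,

$$\bar Y=d-2\delta+(|S|^2-\operatorname{tr}\Omega)+o_P(\sqrt d).\tag{21}$$

The assertion follows from $\delta\ge0$, (20) and Proposition 1. ■

The test may be conservative. When the leverages are small, however, it agrees with $|S|^2$, the quadratic statistic that could be used if the covariance matrix $H$ were known.

**Proposition 10:** Suppose that $H$ is nonsingular and that the standardized vectors satisfy $h\le\theta^2/(300\log|I|)$.

a) Under $H_0$, $\bar Y=|S|^2+o_P(\sqrt d)$ and $P(\bar Y>q_\alpha)\to\alpha$.

b) Suppose instead that the optimizer for $Z_\theta(T)$ has $\max|u_i|\le\theta/4$, and that $Z_\theta(T)/\sqrt d\to\infty$. Then $P(\bar Y>q_\alpha)\to1$.

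**Proof:** Run the diffusion until the first time $\zeta$ at which either $\|\sum X_ix_ix_i'-\mathrm{Id}\|=1/2$ or $\max|u_i|=3\theta/4$. Before this time the optimizer $z$ is interior and smooth in $X$.

Put $v_i=x_i/(1+u_i)$ and $\hat H=\sum X_iv_iv_i'$. The optimality condition says that $\sum X_iv_i$ is constant. Differentiating it twice gives

$$\partial_jz=\hat H^{-1}v_j,\qquad \hat H\,\partial_j^2z=2\sum_iX_iv_i(v_i'\hat H^{-1}v_j)^2-2v_j(v_j'\hat H^{-1}v_j).$$

Multiply the second identity by $X_j$ and sum over $j$. The two terms cancel, so $\mathcal Lz=0$. Each stopped $u_i$ is therefore a continuous martingale, with variation rate $2x_i'\hat H^{-1}x_i\le9h$. The exponential martingale inequality and (7) give

$$P(\zeta<1)\le2|I|e^{-\theta^2/(72h)}+4|I|e^{-1/(32h)}=o(1/d).$$

Before time $\zeta$ we have $\mathcal LZ_\theta=d$. Moreover, $Z_\theta$ is convex in $X$, so $Z_\theta(X(s))$ is a submartingale. Hence

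$$E\bar Z\ge Z_\theta(T)+d\,E\min(\zeta,1)=Z_\theta(T)+d-o(1).$$

Under $H_0$ this means that $\delta\to0$. The set $J$ contains every cell with $T_i>0$, so (21) proves a). Assertion b) follows from (19) and Chebyshev's inequality. ■

For marginal totals, (13) shows that the product matrix satisfies the leverage condition whenever all totals exceed $C\ell/\theta^2$. The size of the modified test then tends to exactly $\alpha$, whatever the value of $\Delta$.

## 7. Conclusions

For large tables with totals of at least $K\log m$, the validity of the chi-square approximation over all true matrices is governed by nearly balanced groups of zones. Such groups permit matrices with little traffic between them, and this inflates $Y$ even when every total is large. Averaging a restricted likelihood ratio over exponential weights removes the inflation, and gives an asymptotically valid test on every network.

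The characterization (2) leaves a gap of order $\log^4m$, and the constant $K$ has not been evaluated. Our negative results are asymptotic and concern the least favourable matrix, so they do not conflict with the small simulations in [19]. It remains open to close the logarithmic gap, to find the analogue of $\Delta$ for general link proportions, and to decide whether Proposition 9 holds without the restriction $|u_i|\le\theta$.
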